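# Bounded ε-Reach Sets over Long Horizons: A Complexity Dichotomy for Deterministic and Transversal Linear Hybrid Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mitra and Kumar compute a bounded ε-reach set of a deterministic and transversal linear hybrid automaton (DTLHA) by sampling, at a cost at least proportional to the time horizon. We determine when the cost can be made polynomial in the bit length of the time bound $T$. Throughout, the execution is promised to have a clearance $\eta$, given in binary, which bounds near misses and the growth of perturbations.

We show that the problem is NP-hard for one fixed automaton with six variables and two locations, with $\epsilon=1/2$ and at most one transition. If the automaton is part of the input, four variables suffice. Both dimensions are optimal unless P = NP. More generally, we classify all fixed rational linear dynamics by a spectral index. Every dynamics of index at least three gives an NP-hard problem when the invariants are part of the input. For index at most two, we give an algorithm polynomial in the input length, the jump bound, $1/\epsilon$ and the diameter of the state space.

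## I. Introduction

Safety verification of a hybrid automaton rests on enclosing the states that it can reach. For linear dynamics and polyhedral invariants, Kim, Mitra and Kumar [1] proved that the enclosure can be made arbitrarily tight. They assume a single initial state, a time bound $T$, a jump bound $N$, and transitions that are deterministic and transversal.

Their algorithm samples the execution with a period below $\epsilon/\bar v$, where $\bar v$ bounds the speed. Its cost can therefore be exponential in the number of digits of $T$. This looks avoidable. Within a location the state is given by a matrix exponential, which can be evaluated at a distant time without visiting the intermediate ones. We ask whether an execution with few transitions can be processed in time polynomial in $\log T$.

### A. Related Work

Reachability algorithms for linear dynamics commonly advance by time steps, either fixed [2] or adaptive [3].

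Known lower bounds for hybrid systems use resources that we do not allow. Three-dimensional systems with piecewise constant derivatives simulate Turing machines, but spend transitions on every machine step [4]. Time-bounded reachability for rectangular automata with non-negative rates is NEXPTIME-complete, using nondeterminism and many transitions [5]. Bounded-time reachability for planar piecewise affine maps is NP-complete, from a region of initial states and with a growing number of pieces [6].

For a single linear differential equation, Bell, Delvenne, Jungers and Blondel [7] proved that non-negativity is NP-hard. Their dimension grows with the instance and their horizon is unbounded. In discrete time, Bacik, Ouaknine and Worrell [9] showed that, at each fixed order, a zero of a linear recurrence below a binary bound can be detected in randomized polynomial time.

The closest work is by Chonev, Ouaknine and Worrell [8]. They reduce the search for a zero over unbounded time to bounded time in two cases: one rationally independent frequency, or two with simple characteristic roots. Beyond these cases they find an obstacle from Diophantine approximation. Our dividing line has the same form, although it concerns running time on a bounded horizon. We borrow from them the use of cell decomposition, and the idea that a linear system can observe rational approximations to a ratio of its frequencies.

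We know of no earlier NP-hardness result in fixed dimension with one initial state and a bounded number of transitions.

### B. Challenges and Contributions

A lower bound in this setting faces three obstacles. There is no nondeterminism, and there are too few transitions to run a program. The frequencies of a fixed automaton cannot be tuned to the instance. Finally, the transition must be transversal.

We let time itself do the search. The moments at which several oscillators are almost in phase are indexed by a lattice. In a suitable basis, a polyhedral guard picks out the lattice points on a parabola, and deciding whether there is one is NP-complete [10].

Theorems 1 and 2 give the following classification for executions with a given clearance (Definition 3). The index is given in Definition 4.

| What is fixed | Polynomial in $\log T$ | NP-hard, at most one transition |
|---|---|---|
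| the dimension $n$ | $n\le3$ | $n=4$ |
| the whole automaton | every automaton with $n\le5$ | one automaton with $n=6$ |
| the dynamics | all of index $\le2$ | any one of index $\ge3$, paired with a stable one |

As a by-product, the Bounded Continuous Skolem Problem is NP-hard for one fixed equation of order eleven.

Section II gives the definitions. Section III encodes a congruence in a linear flow, and Section IV derives the lower bounds. Section V gives the matching algorithm. Section VI contains examples, and Section VII concludes.

## II. Preliminaries

We use the $\ell_\infty$-norm. All input numbers are rational and written in binary. The first two definitions follow [1].

**Definition 1.** A *linear hybrid automaton* has as its state space a box $\mathcal X\subset\mathbb R^n$, divided into full-dimensional convex polytopes called *cells*. Each cell belongs to one location. The cells of a location $l$ are connected through facets, and their union is its *invariant*. In location $l$ the state obeys $\dot x=A_lx+u_l$. A *transition* occurs when the state arrives at the invariant of another location, and it does not reset the state.

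**Definition 2.** A transition is *deterministic and transversal* if, near the transition state, there are just two invariants, separated by a hyperplane, and both vector fields point strictly towards the side of the new location.

Let the execution start at a point $x_0$ interior to an invariant, let $\tau_k$ be its $k$-th transition time, and put $t_f=\min\{T,\tau_N\}$. We have a *DTLHA instance* if, up to $t_f$, the execution stays in $\mathcal X$ and all its transitions are deterministic and transversal. A *bounded $\epsilon$-reach set* is a set that contains $x([0,t_f])$ and lies within Hausdorff distance $\epsilon$ of it. It is output as a finite union of rational polytopes.

To discuss running time, we need a quantitative form of these hypotheses. Let $\tau_1<\dots<\tau_K$ be the transition times in $[0,t_f]$, and put $\tau_0=0$ and $\tau_{K+1}=\infty$. Let $l_k$ be the location occupied from time $\tau_k$, and let $\Delta_k=\min\{\tau_{k+1},t_f\}-\tau_k$ be the length of that stay.

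**Definition 3.** For $0<\eta\le1/2$, the instance is *$\eta$-clear* if the following hold.

- **(C1)** Consecutive terms of $\tau_0,\dots,\tau_K,T$ differ by at least $2\eta$.
- **(C2)** For $\eta\le s\le\Delta_k$, the distance from $x(\tau_k+s)$ to every invariant other than that of $l_k$ is at least $\eta\min\{\eta,\tau_{k+1}-\tau_k-s\}$.
- **(C3)** For $1\le k\le K$, only the invariants of $l_{k-1}$ and $l_k$ come within $\eta$ of $x(\tau_k)$.
- **(C4)** $\|e^{A_{l_k}s}\|\le1/\eta$ for $0\le s\le\Delta_k$.

Every DTLHA instance without a transition exactly at $T$ is $\eta$-clear for all small $\eta$. Condition (C4) bounds the sensitivity constant that appears in [1, Lemma 2]. We include $\eta$ in the input.

**Definition 4.** A pair $(A,u)$ is *transient* if $A$ has an eigenvalue with positive real part, or if $Ax+u=0$ has no solution. A transient pair has *index* $0$.

For any other pair, call $\omega>0$ a *frequency* if $\mathrm i\omega$ is an eigenvalue of $A$. Let $r$ be the dimension over $\mathbb Q$ of the span of the frequencies. The index is $r+1$ if some eigenvalue on the imaginary axis, possibly zero, has a Jordan block of size at least two. Otherwise it is $r$.

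Transient pairs receive index zero because an $\eta$-clear execution cannot follow them for long. Note that index at least three requires $n\ge6$.

Besides the classical theorems of Liouville, Dirichlet and Minkowski, we use four results.

- **(R1)** [10], [11, AN1]. Given positive integers $a,b,c$, it is NP-complete to decide whether $i^2\equiv a\pmod b$ for some integer $1\le i\le c$.
- **(R2)** A consequence of [12]. If $1,\rho,\rho'$ are real algebraic and linearly independent over $\mathbb Q$, there is $C>0$ such that $\max\{|\rho k-m|,|\rho'k-m'|\}\ge Ck^{-0.51}$ for all integers $k\ge1$, $m$, $m'$.
- **(R3)** [13]. Integer linear programming in a fixed number of variables takes polynomial time.
- **(R4)** [14]. Given rational polynomial inequalities in two real variables, written densely, the projection of their solution set to one axis can be computed in polynomial time, as a union of intervals with algebraic endpoints.

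## III. Encoding a Quadratic Congruence in a Linear Flow

Fix an instance $(a,b,c)$ of (R1) and put
$$F(i,j)=i^2+bj-a .$$
A *solution* is a pair of integers with $F(i,j)=0$ and $1\le i\le c$. Let $B=\max\{a,b,c,B_0\}$ and $M=B^4$. Every solution has $|j|\le B^2$.

Implied constants do not depend on $(a,b,c)$, and $B_0$ is a constant that is large compared with them. Polynomial time means polynomial in $\log B$.

**Definition 5.** A *test* with matrix $D$ consists of a solution $d(t)$ of $\dot d=Dd$, a set $\mathcal G$ of at most eight affine functions, and integers $k_-\le k_+$. Writing
$$G(k)=\max_{g\in\mathcal G}g(d(2\pi k)),\qquad W=[2\pi k_--\pi,\;2\pi k_++\pi],$$
we require the following.

1. Each integer $k\in[k_-,k_+]$ is either *accepted*, meaning $G(k)\le1/8$, or *rejected*, meaning $G(k)\ge7/8$.
2. Some such $k$ is accepted if and only if a solution exists.
3. The integers $k_\pm$, the coefficients of each $g$, and the values of $d$ and $\dot d$ on $W$ have magnitude $B^{O(1)}$. They can be computed to $p$ bits in time polynomial in $p+\log B$.

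We write $R_\rho=\begin{pmatrix}0&1\\-\rho^2&0\end{pmatrix}$ for the oscillator of frequency $\rho$. The sampling at multiples of $2\pi$ will later be done by a further oscillator of frequency one.

### A. One Oscillator and a Drift

Fix an irrational algebraic number $\rho>0$. The *phase* of $(k,m)\in\mathbb Z^2$ is $2\pi(\rho k-m)$. We first find a basis in which one vector dominates both the first coordinate and the phase.

**Lemma 1.** In polynomial time one can find a basis $e_1,e_2$ of $\mathbb Z^2$ whose first coordinates $k_1,k_2$ and phases $\varphi_1,\varphi_2$ satisfy
$$0<Mk_2\le k_1\le B^{O(1)},\qquad 0<M\varphi_2\le\varphi_1=O(B^{-16}),$$
$$k_2\varphi_1-k_1\varphi_2=2\pi,\qquad 2\pi M\le k_1\varphi_1\le8\pi M^2 .$$

*Proof.* Let $p/q<\rho$ be the first convergent of $\rho$ from below with $q\ge B^{20}$, and let $p_0/q_0>\rho$ be the preceding convergent. Liouville's inequality gives $q=B^{O(1)}$. We have $p_0q-pq_0=1$, and both $\rho q-p$ and $p_0-\rho q_0$ lie in $(0,1/q)$.

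Take $e_2=(q,p)$ and $e_1=(M+1)e_2-(q_0,p_0)$. Then
$$Mq\le k_1\le(M+1)q,\qquad M\varphi_2\le\varphi_1\le2\pi(M+2)/q .$$
Also $k_2\varphi_1-k_1\varphi_2=2\pi(p_0q-pq_0)=2\pi$, so $k_1\varphi_1\ge Mk_2\varphi_1\ge2\pi M$. The remaining bounds follow. ∎

Define
$$\alpha=\frac2{\varphi_1^2},\qquad\beta=\frac{bk_1}{2\pi},\qquad\gamma=\frac{b\varphi_1}{4\pi^2},\qquad\Phi=10B\varphi_1,$$
$$\psi(\theta)=\alpha(1-\cos\theta)-\beta\sin\theta,\qquad f(t)=\psi(\rho t)+\gamma t-a, \tag{1}$$
and let $k_-=\lceil k_1/2\rceil$ and $k_+=\lfloor(c+\frac12)k_1\rfloor$. By Lemma 1,
$$M\le\beta\varphi_1\le4B^9 .$$
Hence $\alpha\Phi=20B/\varphi_1\le20B\beta/M$, and so
$$\psi'(\theta)=\alpha\sin\theta-\beta\cos\theta\le-\beta/2\qquad(|\theta|\le\Phi). \tag{2}$$

The next lemma shows that $f$ evaluates $F$ at the samples with small phase. The cosine supplies $i^2$, while the sine and the drift together supply $bj$.

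**Lemma 2.** For an integer $k\in[k_-,k_+]$, let $\theta_k\in(-\pi,\pi]$ be congruent to $2\pi\rho k$ modulo $2\pi$.

- (a) If $|f(2\pi k)|\le1$, then $|\theta_k|\le\Phi$ or $\psi'(\theta_k)\ge\beta/2$.
- (b) If $|f(2\pi k)|\le1$ and $|\theta_k|\le\Phi$, then $f(2\pi k)=F(i,j)+O(1/B)$ for some integers $i,j$ with $1\le i\le c$.
- (c) If a solution exists, then some $k\in[k_-,k_+]$ has $|\theta_k|\le2B\varphi_1$ and $f(2\pi k)=O(1/B)$.

*Proof.* For (a), since $2\pi\gamma k=\beta\varphi_1k/k_1$, we have
$$|\psi(\theta_k)|\le(c+\tfrac12)\beta\varphi_1+a+1\le5B\beta\varphi_1=\beta\Phi/2 .$$
By (2) and $\psi(0)=0$, the value $\psi(\theta_k)$ is attained in $[-\Phi,\Phi]$ with slope at most $-\beta/2$. A sinusoid attains a value at most twice per period, with opposite slopes. This proves (a).

Next consider a lattice vector $ie_1+je_2$ with first coordinate $k$ and phase $\theta$, where $|\theta|\le\Phi$. By Lemma 1,
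$$2\pi\gamma k-\beta\theta=\frac b{2\pi}(\varphi_1k-k_1\theta)=bj .$$
The error in expanding $\psi$ to second order is $O(\alpha\Phi^4+\beta\Phi^3)=O(B^{12}\varphi_1^2)$. Therefore
$$f(2\pi k)=(\theta/\varphi_1)^2+bj-a+O(1/B). \tag{3}$$
If moreover $j=O(B^2)$, then
$$k/k_1=i+O(B^{-2}),\qquad\theta/\varphi_1=i+O(B^{-2}). \tag{4}$$

For (b), take the lattice vector with first coordinate $k$ and phase $\theta_k$. Equation (3) gives $j=O(B^2)$. Then (4) gives $1\le i\le c$ and $(\theta_k/\varphi_1)^2=i^2+O(1/B)$, which we substitute in (3).

For (c), take the vector $ie_1+je_2$ of a solution. By (4), $k\in[k_-,k_+]$ and $|\theta|\le2B\varphi_1$. Now apply (3). ∎

The drift $\gamma t$ can be produced by a double integrator, by a resonance, or by weak damping.

**Lemma 3.** There are tests with each of the following matrices:

- (i) $R_\rho\oplus\begin{pmatrix}0&1\\0&0\end{pmatrix}$, with $\mathcal G=\{\pm(d_1+d_3),\,d_2\}$ for every $(a,b,c)$;
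- (ii) $\begin{pmatrix}R_\rho&I\\0&R_\rho\end{pmatrix}$;
- (iii) $R_\rho-\mu I$, for a rational $\mu\in(0,1)$ computed from $(a,b,c)$.

*Proof.* The function $z(t)=(\psi(\rho t)-\alpha,\ \rho\psi'(\rho t))$ solves $\dot z=R_\rho z$. In each case the third requirement of Definition 5 follows from Lemma 1.

For (i), take $d(t)=(z(t),\ \alpha-a+\gamma t,\ \gamma)$. Then
$$G(k)=\max\{|f(2\pi k)|,\ \rho\psi'(\theta_k)\}.$$
Suppose $G(k)<7/8$. Since $\beta$ is large, Lemma 2(a) gives $|\theta_k|\le\Phi$. The integer $F(i,j)$ of Lemma 2(b) must then be zero. Thus a solution exists, and $G(k)=O(1/B)$ by (2). Conversely, a solution gives an accepted $k$ by Lemma 2(c) and (2).

For (ii) and (iii), choose a rational $\mu$ with $|\mu\alpha/\gamma-1|\le B^{-11}$. In (ii), let $\chi(t)=1-\mu t$ and $d=(\chi z,-\mu z)$. In (iii), let $\chi(t)=e^{-\mu t}$ and $d=\chi z$. In both cases put
$$\tilde f=d_1+\alpha-a,\qquad\mathcal G=\{\pm\tilde f,\ d_2\}.$$
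On $W$ we have $\gamma t=O(B^{10})$ and $\mu t=O(B^{-22})$. Hence $\alpha(1-\chi)=\gamma t+O(1/B)$, and
$$\tilde f=\chi\,\psi(\rho t)+\gamma t-a+O(1/B).$$
If either $|f|\le1$ or $|\tilde f|\le1$, then $\psi(\rho t)=O(B^{10})$, and so $\tilde f=f+O(1/B)$. Also $d_2=\chi\rho\psi'$ with $\frac12\le\chi\le1$. The argument for (i) therefore applies. ∎

### B. Two Oscillators

Now fix positive algebraic numbers $\rho,\rho'$ such that the entries of $\bar\rho=(1,\rho,\rho')$ are linearly independent over $\mathbb Q$. For $v=(k,m,m')\in\mathbb R^3$ put
$$k(v)=k,\qquad\varphi(v)=2\pi(\rho k-m,\ \rho'k-m').$$
Here there is no drift, and the lattice has one dimension too many. We confine the search to a lattice plane that almost contains $\bar\rho$.

**Lemma 4.** In polynomial time one can find a primitive $\nu\in\mathbb Z^3$ and a basis $e_0,e_2$ of $\mathcal L=\{v\in\mathbb Z^3:\nu\cdot v=0\}$ with the following properties. The number $H=|\nu\cdot\bar\rho|^{-1/2}$ satisfies $B^{70}\le H\le B^{O(1)}$, and both basis vectors satisfy
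$$|k(e)|=O(H^{19/10}),\qquad\|\varphi(e)\|=O(H^{-3/5}). \tag{5}$$

*Proof.* Dirichlet's theorem gives $\nu\ne0$ with $\|\nu\|=O(B^{70})$ and $|\nu\cdot\bar\rho|\le B^{-140}$. To find one, apply (R3) with the bound halved and $\bar\rho$ replaced by a sufficiently accurate rational vector. Divide $\nu$ by the greatest common divisor of its entries. Then $H\ge B^{70}$ and $\|\nu\|=O(H)$. Liouville's inequality gives $H\le B^{O(1)}$.

Put $Q=H^{5/3}$. The body $\{|k(v)|\le Q,\ \|\varphi(v)\|\le Q^{-1/2}\}$ has constant volume. By (R2), its first minimum with respect to $\mathbb Z^3$ is $\Omega(Q^{-1/100})$. By Minkowski's second theorem, its third minimum is $O(Q^{1/50})=O(H^{1/30})$. So there are linearly independent $v_1,v_2,v_3\in\mathbb Z^3$ with
$$|k(v_s)|=O(H^{17/10}),\qquad\|\varphi(v_s)\|=O(H^{-4/5}).$$

The identity
$$\nu\cdot v=(\nu\cdot\bar\rho)\,k(v)-(\nu_2,\nu_3)\cdot\varphi(v)/2\pi$$
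gives $\nu\cdot v_s=O(H^{1/5})$. The vectors $(\nu\cdot v_s)v_{s'}-(\nu\cdot v_{s'})v_s$ lie in $\mathcal L$, span its plane, and satisfy (5).

Finally, apply Gauss reduction to $\mathcal L$, using a rational quadratic form within a factor two of $H^{-19/5}k(v)^2+H^{6/5}\|\varphi(v)\|_2^2$. The reduced basis attains both successive minima, so it satisfies (5). ∎

**Lemma 5.** There is a test with matrix $R_\rho\oplus R_{\rho'}$.

*Proof.* Put $e_1=Me_2\pm e_0$, and let $\varphi_1,\varphi_2$ be the first components of $\varphi(e_1),\varphi(e_2)$. Choose the sign so that $|\varphi_1|\ge M|\varphi_2|$.

Let $\Lambda$ be the matrix with columns $\varphi(e_1),\varphi(e_2)$. The map $v\mapsto(k(v),\varphi(v))$ has determinant $4\pi^2$ and sends $\bar\rho$ to $(1,0,0)$. Since $e_1\times e_2=\pm\nu$, we get $|\det\Lambda|=4\pi^2H^{-2}$. Consequently
$$\|\Lambda\|=O(B^4H^{-3/5}),\qquad\|\Lambda^{-1}\|=O(B^4H^{7/5}),\qquad|\varphi_1|\ge B^{-O(1)}.$$

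Take $d(t)=(\sin\rho t,\ \rho\cos\rho t,\ \sin\rho't,\ \rho'\cos\rho't)$, and define the following affine functions of $d$:
$$\binom IJ=\Lambda^{-1}\binom{\sin\rho t}{\sin\rho't},\qquad\hat f=\frac{2(1-\cos\rho t)}{\varphi_1^2}+bJ-a .$$
Let
$$\mathcal G=\{\pm\hat f,\ 1-I,\ I-c,\ \pm J-B^2,\ 1-\cos\rho t,\ 1-\cos\rho't\},$$
$$k_+=-k_-=2B^2\max\{|k(e_1)|,|k(e_2)|\}=O(B^6H^{19/10}).$$
These data meet the third requirement of Definition 5.

Suppose $v\in\mathbb Z^3$ satisfies
$$\|\varphi(v)\|=O(B^6H^{-3/5}), \tag{6}$$
and define real numbers $(i,j)^{\mathsf T}=\Lambda^{-1}\varphi(v)$. At $t=2\pi k(v)$, the estimate $\sin\theta=\theta+O(\theta^3)$ gives
$$(I,J)-(i,j)=O(B^{22}H^{-2/5})=O(B^{-6}). \tag{7}$$
If also $i=O(B)$ and $j=O(B^2)$, then the first component $\theta$ of $\varphi(v)$ satisfies $\theta/\varphi_1=i+O(B^{-2})$ and $\theta=O(B^{-36})$. Hence $\hat f=F(i,j)+O(1/B)$, and
$$G(k(v))=\max\{|F(i,j)|,\ 1-i,\ i-c,\ |j|-B^2\}+O(1/B). \tag{8}$$
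For integers $i,j$, this maximum is a non-negative integer that vanishes exactly at solutions.

If $(i,j)$ is a solution, then $v=ie_1+je_2$ satisfies (6) and $|k(v)|\le k_+$. By (8), $k(v)$ is accepted.

Conversely, suppose $|k|\le k_+$ and $G(k)<7/8$. Both cosines are then positive, so some $v\in\mathbb Z^3$ has $k(v)=k$ and $\|\varphi(v)\|<\pi/2$. Since $I=O(B)$ and $J=O(B^2)$, both sines are $O(B^2\|\Lambda\|)$, and (6) follows. By (7), $i=O(B)$ and $j=O(B^2)$.

The vector $v-ie_1-je_2$ lies in the kernel of $\varphi$. It therefore equals $s\bar\rho$, where $s=k-ik(e_1)-jk(e_2)=O(B^6H^{19/10})$. Thus
$$\nu\cdot v=s\,(\nu\cdot\bar\rho)=O(B^6H^{-1/10})=O(1/B).$$
The left side is an integer, so it is zero. Hence $s=0$ and $v\in\mathcal L$, which makes $i$ and $j$ integers. By (8) they form a solution, and $k$ is accepted. ∎

## IV. Hardness of Bounded ε-Reach Set Computation

### A. A Guard That Samples the Flow

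We now turn a test into a polytope that the flow can enter only at an accepted sample, and only transversally.

By scaling $d$ up and the linear parts down, we may assume that the linear part of each $g\in\mathcal G$ has $\ell_1$-norm at most $2$. The test of Lemma 3(i) already has this property, and we leave it unchanged. Choose a rational $w\le1/100$, with $1/w=B^{O(1)}$, such that on $W$
$$2w\|d(t)\|,\quad2w|g(0)|,\quad2w\left|\tfrac{d}{dt}g(d(t))\right|\ \le\ \tfrac18\qquad(g\in\mathcal G).$$

In variables $x=(x_1,x_2,y)$, consider the system
$$\dot x_1=-x_2,\qquad\dot x_2=x_1,\qquad\dot y=Dy \tag{9}$$
and its solution
$$\xi(t)=\big((1+w)\cos t,\ (1+w)\sin t,\ 2w\,d(t)\big).$$
Put $\hat g(y)=2w\,g(y/(2w))$. This function has the same linear part as $g$. Define
$$V(x)=\max\Big\{x_2,\ \max_{g\in\mathcal G}\hat g(y)\Big\}-x_1+1,\qquad P=\{x\in\mathcal X:\ x_2\ge0,\ V(x)\le0\}.$$

**Lemma 6.** At $x=\xi(2\pi k+s)$, where $k\in[k_-,k_+]$ is an integer and $|s|\le\pi$, the following hold.

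- (a) If $|s|\ge2w$, then $\max\{-x_2,V\}\ge w/2$.
- (b) If $|s|\le2w$ and $k$ is rejected, then $V\ge w/2$.
- (c) If $-2w\le s\le w/8$ and $k$ is accepted, then $V\le-w/4$ and $\dot x_2\ge1$.

*Proof.* We always have $x_1-1\le w$.

For (a), if $|s|\ge\pi/2$, then $-x_2+V\ge1-x_1\ge1$. Otherwise $|x_2|\ge\sin2w\ge3w/2$, so either $-x_2\ge3w/2$ or $V\ge w/2$.

For $|s|\le2w$, each $\hat g$ differs by at most $w/4$ from its value at $s=0$. In case (b), some $\hat g$ is therefore at least $7w/4-w/4$, and $V\ge w/2$.

In case (c), $x_2$ and all the $\hat g$ are at most $w/2$, while $x_1-1\ge w-2w^2(1+w)\ge3w/4$. Finally $\dot x_2=x_1$. ∎

### B. The Lower Bounds

The test of Lemma 3(i), with $\rho=\sqrt2$, gives a polytope that does not depend on $(a,b,c)$:
$$P^*=\{x\in[-4,4]^6:\ 0\le x_2\le x_1-1,\ \ |x_3+x_5|\le x_1-1,\ \ x_4\le x_1-1\}.$$
Let $\mathcal A^*$ be the following automaton on $\mathcal X=[-4,4]^6$.

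| Location | Invariant | $\dot x$ |
|---|---|---|
| *Search* | closure of $\mathcal X\setminus P^*$ | $(-x_2,\ x_1,\ x_4,\ -2x_3,\ x_6,\ 0)$ |
| *Found* | $P^*$ | $(3,1,0,0,0,0)-x$ |

Our first main result follows.

**Theorem 1.** With $T$ in binary, computing a bounded $\epsilon$-reach set is NP-hard in each of the following cases.

- (a) The automaton is $\mathcal A^*$ and $\epsilon=1/2$.
- (b) The automaton is part of the input, $\mathcal X=[-4,4]^4$, and $\epsilon=1/2$.
- (c) The initial location has any prescribed rational dynamics $(A,u)$ of index at least three, and the invariants are part of the input. The other location has a fixed stable dynamics. This dynamics, $\mathcal X$ and $\epsilon$ depend only on $(A,u)$.

In each case hardness holds for $\eta$-clear DTLHA instances, with $\eta$ given, that have two locations, $N=2$, and at most one transition. In (a) and (b), both vector fields have normal component at least $1$ at the transition.

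*Proof.* We reduce from (R1).

*Step 1: coordinates.* For (a) use Lemma 3(i), and for (b) use Lemma 3(iii), both with $\rho=\sqrt2$. The system (9) is then rational. We take it as the initial dynamics and put $\omega_0=1$.

For (c), move an equilibrium to the origin. One of three cases holds.

- There are rationally independent frequencies $\omega_0,\rho\omega_0,\rho'\omega_0$. Use Lemma 5.
- There are independent frequencies $\omega_0,\rho\omega_0$, and a Jordan block of size at least two at zero. Use Lemma 3(i).
- There are independent frequencies $\omega_0,\rho\omega_0$, and a Jordan block of size at least two at $\mathrm i\rho\omega_0$. Use Lemma 3(ii).

In each case $A/\omega_0$ has a real invariant subspace on which its Jordan form is that of (9). So there are fixed affine coordinates $(x_1,x_2,y,y')$, with real algebraic coefficients, in which $y'=0$ is invariant and carries (9) at speed $\omega_0$. Let $\mathcal X$ be a rational box containing the cube $[-4,4]^n$ of these coordinates.

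*Step 2: the automaton.* Let $x^*$ be the point with $x_1=3$, $x_2=1$ and all other coordinates zero. In (c), replace it by a fixed rational point within $1/100$. Fix a rational $\omega_1\ge\omega_0$, with $\omega_1=1$ in (a) and (b).

The second location has invariant $P$ and dynamics $\dot x=\omega_1(x^*-x)$. The point $x^*$ satisfies $x_2\ge0.9$ and $V\le-0.9$. The initial location receives the other cells cut from $\mathcal X$ by the hyperplanes defining $P$.

The point $(0,-\frac12,0,\dots,0)$ violates each of the at most ten inequalities that cut $P$ from $\mathcal X$ by at least $1/2$. Thus the open set $\mathcal X^\circ\setminus P$ is star-shaped, and its cells are connected through facets.

*Step 3: rounding.* Put $t_0=2\pi k_--3$, and choose a rational $T$ with
$$2\pi k_++3\le t_0+\omega_0T\le2\pi k_++\pi .$$
Let $x_0$ be a rational approximation of $\xi(t_0)$, and round any irrational coefficients in the inequalities of $P$. No rounding of $P$ occurs in (a).

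The matrix exponential of the initial dynamics has norm $B^{O(1)}$ on $[0,T]$. In (b) it is bounded uniformly in $\mu$. In the other cases the matrix is fixed and has no eigenvalue with positive real part. Hence $O(\log B)$ bits suffice to ensure that, along the free motion from $x_0$, the rounded $x_2$, its derivative, and the rounded $V$ differ from their values along $\xi$ by at most $w/20$. Here time is measured as in (9). The properties in Step 2 survive the rounding.

*Step 4: the execution.* By Lemma 6(a) and (b), the free motion satisfies $\max\{-x_2,V\}\ge w/4$ until $s=-2w$ at the first accepted $k$. If no $k$ is accepted, there is no transition, and $x_1\le1.1$ throughout.

Otherwise, as $s$ runs from $-2w$ to $w/8$ at that $k$, the function $x_2$ increases from a negative to a positive value at rate at least $0.9$. Meanwhile $V\le-w/8$ by Lemma 6(c). The execution therefore enters $P$ in the relative interior of the facet $x_2=0$.

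Both vector fields increase $x_2$ there, so the transition is deterministic and transversal. In (a) and (b) their normal components are $x_1\ge1$ and $1$.

The state then moves along a segment towards the interior point $x^*$ of $P$, and makes no further transition. At least $2.9/\omega_0$ time units remain, so $x_1>2.5$ at time $T$.

*Step 5: clearance.* The functions defining $P$ have bounded Lipschitz constants. Before the transition, Step 4 shows that the distance to $P$ is $\Omega(\min\{w,\tau_1-t\})$. After it, convexity shows that the distance to the first invariant is $\Omega(\min\{1,t-\tau_1\})$. A transition, if there is one, is $\Omega(1)$ away in time from both $0$ and $T$. Condition (C3) is automatic with two locations, and (C4) follows from Step 3. So the instance is $\eta$-clear for $\eta=B^{-C}$ with a suitable constant $C$.

*Step 6: reading the answer.* Choose $\epsilon$ so that moving a point by $\epsilon$ changes $x_1$ by at most $1/2$. In (a) and (b), $\epsilon=1/2$ works. Over any bounded $\epsilon$-reach set, the maximum of $x_1$ exceeds $2.5$ if a solution exists, and is at most $1.6$ otherwise. Linear programming distinguishes the two cases, using a fixed rational approximation of $x_1$ in (c). ∎

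## V. Computing a Bounded ε-Reach Set below the Threshold

We now show that Theorem 1 cannot be extended to a smaller dimension or index, unless P = NP.

### A. Detecting a Visit to a Polytope

Let $\xi$ now denote the solution of $\dot x=Ax+u$ from a given rational point, considered on a rational interval $[t_1,t_2]$ with $t_1\ge0$. Let $L_0$ be an integer given in unary. Assume one of the following.

- **(H1)** $n\le3$, and $t_2\operatorname{Re}\lambda\le L_0$ for every eigenvalue $\lambda$ of $A$.
- **(H2)** $(A,u)$ belongs to a fixed finite set of pairs of index at most two, and $t_2\le L_0$ if it is transient.

**Lemma 7.** Given $\sigma>0$, one can split $[t_1,t_2]$ into $O(1)$ pieces and approximate $\xi$ within $\sigma$ on each piece, in polynomial time. Each approximation has rational coefficients and one of two forms, with rational $\zeta,\zeta'>0$:

- **(F1)** a polynomial in $t$, $\cos2\pi\zeta t$ and $\sin2\pi\zeta t$;
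- **(F2)** a polynomial in the sines and cosines of $2\pi\zeta t$ and $2\pi\zeta't$, where $\zeta'/\zeta=O(1)$.

*Proof.* Write $\xi(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$, where $\lambda$ ranges over zero and the eigenvalues of $A$, and $\deg p_\lambda\le n$. Since $n$ is bounded, all the constants are algebraic numbers of bounded degree and polynomial bit length, computable in polynomial time. Choose a polynomially bounded $L\ge L_0$ with $\sum_\lambda\|p_\lambda(t)\|\le\sigma e^L/4$ on $[0,t_2]$.

For each negative value of $\operatorname{Re}\lambda$, cut the interval at a rational point between $L/|\operatorname{Re}\lambda|$ and twice this number. Discard the corresponding terms to the right of the cut. The total error is at most $\sigma/4$.

Every retained term has $|t\operatorname{Re}\lambda|\le2L$. An exponential with argument $O(L)$ agrees within $e^{-L}$ with its Taylor polynomial of degree $O(L)$.

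Under (H1), replace each retained $e^{t\operatorname{Re}\lambda}$ in this way. There is at most one pair of non-real eigenvalues, so we obtain (F1).

Under (H2), suppose that the pair is transient, or that a term with $\operatorname{Re}\lambda<0$ is retained. Then $t=O(L)$ on the piece, and every $e^{\lambda t}$ can be replaced by a polynomial.

On the remaining piece, only eigenvalues on the imaginary axis occur. If $r\le1$, the frequencies are integer multiples of one number, which gives (F1). If $r=2$, they are integer combinations of two fixed numbers. In that case there is an equilibrium and no nontrivial Jordan block on the axis, so the retained $p_\lambda$ are constant. This gives (F2).

Finally, round all coefficients and frequencies. Since $t\le t_2$ and the degrees are polynomially bounded, polynomially many bits suffice. ∎

**Lemma 8.** Assume (H1) or (H2). Given rational affine functions $g_1,g_2,\dots$ and $\sigma>0$, a polynomial-time procedure answers

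- *yes* if $\min_jg_j(\xi(t))\ge0$ for some $t\in[t_1,t_2]$;
- *no* if $\min_jg_j(\xi(t))\le-\sigma$ for all $t\in[t_1,t_2]$.

In the remaining case it may give either answer.

*Proof.* It suffices to approximate each $g_j(\xi(t))$ within $\sigma/4$, and to decide exactly whether all approximations are simultaneously at least $-\sigma/2$ somewhere. Apply Lemma 7 with a sufficiently small tolerance. On each piece write $t=(k+\theta)/\zeta$, with $k\in\mathbb Z$ and $\theta\in[0,1]$.

For (F1), replace $\cos2\pi\theta$ and $\sin2\pi\theta$ by Taylor polynomials. The conditions, including membership of $t$ in the piece, become polynomial inequalities in $(k,\theta)$. Treat $k$ as real, project onto it by (R4), and check whether the projection contains an integer.

For (F2), put $q=\zeta'/\zeta$ and $s=qk-m\in[0,1]$ with $m\in\mathbb Z$. Then $\zeta't\equiv s+q\theta\pmod1$. After Taylor approximation, the conditions are polynomial inequalities in $(s,\theta)$ alone. Project onto $s$ by (R4).

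The value of $qk-m$ is an integer divided by the denominator of $q$, so each resulting interval can be rounded inward to that grid. Whether $qk-m$ lies in the interval for some $m$ and some $k$ in the allowed range is then decided by (R3). The first and last values of $k$ are treated separately, with $\theta$ restricted to the appropriate subinterval. ∎

In fixed dimension, the distance to a polytope is a maximum of affine functions that can be listed in polynomial time. Lemma 8 therefore distinguishes "$\xi$ comes within $\sigma$ of the polytope" from "$\xi$ stays at least $2\sigma$ away". We call this the *$\sigma$-query*.

### B. The Algorithm

Let $\bar v\ge1$ bound all the vector fields on $\mathcal X$, and put
$$\delta_k=\frac{\min\{\epsilon,\eta\}}{10}\left(\frac{\eta^2}{10\bar v}\right)^{N-k}.$$

We first compute, for each location, a rational upper bound $\bar\Delta$ on the length of a stay.

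- If the largest real part $\lambda_+$ of an eigenvalue is positive, (C4) bounds the stay by $\ln(1/\eta)/\lambda_+$. Take $\bar\Delta$ within a factor two of this.
- Otherwise, if there is no equilibrium, some row vector $\ell$ has $\ell A=0$ and $\ell u=1$. Take $\bar\Delta=\|\ell\|_1\operatorname{diam}\mathcal X$.
- In all other cases take $\bar\Delta=T$.

**Algorithm 1.** Put $\tilde x_0=x_0$ and $\tilde\tau_0=0$. For $k=0,\dots,N-1$ do the following.

1. Let $\xi$ solve the dynamics of $l_k$ from $\tilde x_k$. Put $\sigma=\delta_k/\eta$ and $\bar s=\min\{T-\tilde\tau_k-\delta_k,\ \bar\Delta\}$.
2. Define $\mathrm{Near}(s)$ to be *yes* if the $\sigma$-query on $[\eta,s]$ answers *yes* for some cell of another location.
3. If $\mathrm{Near}(\bar s)$ is *no*, record the arc $\xi([0,\bar s])$ and leave the loop.
4. Otherwise bisect $[\eta,\bar s]$ to find $s_-<s_+\le s_-+\sigma/\eta$ with answers *no* and *yes* respectively. Record the arc $\xi([0,s_-])$.
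5. Put $\tilde\tau_{k+1}=\tilde\tau_k+s_-$, and let $\tilde x_{k+1}$ be $\xi(s_-)$ rounded within $\sigma$. Let $l_{k+1}$ be the location other than $l_k$ whose invariant comes within $\eta/2$ of $\tilde x_{k+1}$.

Finally, cover $\mathcal X$ by a grid of cubes of side $\epsilon/2$. Output each cube for which the $(\epsilon/10)$-query answers *yes* on some recorded arc.

**Theorem 2.** Suppose that $n\le3$, or that all dynamics belong to a fixed finite set of pairs of index at most two. Given an $\eta$-clear DTLHA instance together with $\eta$, Algorithm 1 computes a bounded $\epsilon$-reach set. Its running time is polynomial in the input length, $N$, $1/\epsilon$ and $\operatorname{diam}\mathcal X$. In particular, this holds for every fixed automaton with $n\le5$.

*Proof.* We show by induction that stage $k$ starts in the correct location, with
$$\|\tilde x_k-x(\tau_k)\|\le\delta_k,\qquad|\tilde\tau_k-\tau_k|\le\delta_k .$$
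By (C4), $\|\xi(s)-x(\tau_k+s)\|\le\sigma$ on $[0,\Delta_k]$. Also $3\sigma\le\eta^2$.

Suppose first that the stay ends at $T$. Then $\Delta_k-2\delta_k\le\bar s\le\Delta_k$. By (C2), $\xi$ stays at least $\eta^2-\sigma\ge2\sigma$ from the other invariants on $[\eta,\bar s]$. So the loop ends in step 3.

Suppose instead that the stay ends in a transition. By (C1), $2\eta\le\Delta_k\le\bar s$. The answer $\mathrm{Near}(s)$ is *yes* for $s\ge\Delta_k$. By (C2) it is *no* for $\eta\le s\le\Delta_k-3\sigma/\eta$, a range that includes $s=\eta$. The bisection therefore returns
$$\Delta_k-4\sigma/\eta<s_-<\Delta_k .$$
The new time error is at most $\delta_k+4\sigma/\eta$, and the new state error is at most $2\sigma+4\bar v\sigma/\eta$. Both are at most $\delta_{k+1}\le\eta/10$. By (C3), step 5 finds exactly the correct location. This completes the induction.

The same estimates put each recorded arc within Hausdorff distance $\delta_{k+1}\le\epsilon/10$ of the true arc. Hence every cube containing a reachable state is output. Every point of an output cube lies within $\epsilon/2+\epsilon/5+\epsilon/10<\epsilon$ of a reachable state.

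By the choice of $\bar\Delta$, every query satisfies (H1) or (H2) with $L_0=O(\log(1/\eta)+\operatorname{diam}\mathcal X)$. Lemma 7 also provides the evaluation of $\xi(s_-)$. The number of queries and the bit lengths of their arguments are polynomially bounded, so the time bound follows from Lemma 8. The last assertion holds because index at least three requires $n\ge6$. ∎

## VI. Examples

### A. Banks of Oscillators

Any fixed bank of independent undamped oscillators with integer frequencies has index one, whatever its dimension. The pair $R_1\oplus R_{\sqrt2}$ has index two. Theorem 2 applies to both, and continues to apply if fixed asymptotically stable blocks are appended.

In contrast, $R_1\oplus R_{\sqrt2}\oplus R_{\sqrt3}$ has index three. By Theorem 1(c), three uncoupled unit masses on springs of stiffness $1$, $2$ and $3$, together with a polyhedral guard given as input, already produce an NP-hard problem.

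### B. Crossing a Single Hyperplane

The Bounded Continuous Skolem Problem [7], [8] asks whether the solution of a scalar linear differential equation has a zero in a given bounded interval. Lemma 2 gives a lower bound for it, in contrast with the discrete result of [9].

**Corollary 1.** Consider the fixed equation of order eleven with characteristic polynomial
$$s^3(s^2+1)(s^2+2)^2(s^2+8).$$
Given rational initial values and $T$ in binary, it is NP-hard to decide whether its solution has a zero in $[0,T]$.

*Proof.* Take $f$ from (1) with $\rho=\sqrt2$, and put
$$E(t)=f(t)^2+\frac{\alpha(1-\cos\rho t)}{64B^2},\qquad Y(t)=\frac14-E(t)-\Gamma(1-\cos t).$$
Expanding $f^2$ shows that $Y$ satisfies the stated equation. Since $E'=B^{O(1)}$ on $W$, we can choose $1\le\Gamma\le B^{O(1)}$ with the following property. If $t\in W$ and $\Gamma(1-\cos t)\le3/8$, then $|E(t)-E(2\pi k)|\le1/8$ at the nearest sample $k$.

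If a solution of $F$ exists, Lemma 2(c) gives a sample with $E\le1/16+O(B^{-2})$. There $Y\ge1/8$.

Conversely, suppose $Y(t)\ge-1/8$ for some $t\in W$. Then the nearest sample has $E(2\pi k)\le1/2$. So $|f(2\pi k)|<3/4$ and $\alpha(1-\cos\theta_k)\le32B^2$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$, we get $|\theta_k|\le\pi\sqrt8\,B\varphi_1<\Phi$. Lemma 2(b) now yields a solution of $F$.

Take $t_0$ and $T$ as in Theorem 1, with $\omega_0=1$, and note that $Y(t_0)<-1/8$. Round the initial values at $t_0$ so that $Y$ changes by less than $1/16$ on $[t_0,t_0+T]$. All characteristic roots lie on the imaginary axis, so $O(\log B)$ bits suffice. The rounded function changes sign if $F$ has a solution, and stays negative otherwise. ∎

## VII. Conclusion

For executions with a given clearance, the dependence on the horizon in [1] can be reduced to a polynomial in $\log T$ in dimension at most three, and for fixed dynamics of index at most two. Unless P = NP, it cannot be so reduced in dimension four, or for any dynamics of larger index when the invariants are part of the input. The obstruction is already present in one fixed automaton that makes at most one transition, with normal speeds of at least one.

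Our lower bounds use horizons that are exponentially large and clearances that are exponentially small in the input length. They do not exclude running times of the form $T^{o(1)}$. We also leave open the classification when every invariant is required to be convex.
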